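# Lyapunov Families for Hybrid Systems on Manifolds: Necessary and Sufficient Conditions Without Semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the hybrid Lyapunov theorem of Jirwankar, Ochoa, and Sanfelice for compact sets of hybrid inclusions on $C^1$-manifolds. The single Lyapunov function is replaced by a family of functions with common bounds. Each member is tested on compact parts of the data and may violate the flow inequality by a graded amount. Under this weaker hypothesis, each of the six conditions of their theorem still implies uniform global pre-asymptotic stability. If the flow set is closed and the flow map is convex-valued, the first condition is also necessary, with functions that are $C^1$ away from the attractor. The flow map need not be semicontinuous, measurable, or locally bounded, and the jump data are arbitrary. The converse thus covers discontinuous differential equations that have no continuous strict Lyapunov function. Neither of its two assumptions can be omitted, but both disappear if the functions may depend on hybrid time.

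## I. Introduction

Jirwankar, Ochoa, and Sanfelice [1, Thm. 5.15] give six Lyapunov conditions under which a compact set is uniformly globally pre-asymptotically stable (UGpAS) for a hybrid inclusion on a $C^1$-manifold. Their theorem places no regularity on the data, and it has no converse at that level of generality. We weaken its hypothesis to the point where a converse holds.

### A. On Regularity of the Data

Discontinuous feedback, quantized resets, and jump sets that are not closed all violate the hybrid basic conditions of [1], [2]. The usual remedy is to take closures and convex hulls of the data. This can add solutions and destroy stability. The original system may then be UGpAS while no continuous function decreases strictly along its solutions (Example 2.1). A necessary condition for such systems has to give up either the regularity of the certificate or the use of a single function. We give up the second.

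### B. Existing Converse Theorems

Smooth converse theorems are known for upper semicontinuous differential inclusions [3], [4], for hybrid inclusions in Euclidean space [5], [2, Ch. 7], and for multistable hybrid systems on Riemannian manifolds [6]. They rest on regular data or on robustness of the stability property. Without such assumptions, one can construct discontinuous Lyapunov functions whose decrease is expressed along trajectories; see [7] for a recent version. That condition requires knowledge of the solutions. The relaxed pointwise conditions of [8] avoid this, but they are sufficient conditions and use one locally Lipschitz function. We know of no earlier necessary and sufficient condition, in terms of pointwise inequalities for differentiable functions, that allows irregular data and nonrobust stability.

### C. Contributions

1. We introduce Lyapunov families and show that all six conditions of [1, Thm. 5.15] remain sufficient for them, for arbitrary data (Theorem 4.1, item 1). The extension is strict (Example 4.6).
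2. We prove that the strict decrease condition is also necessary when the flow set is closed and the flow map is convex-valued. For general data, we identify exactly the stability property that it characterizes (Theorem 4.1, items 2 and 3).
3. We show that neither assumption can be omitted (Example 5.1). For arbitrary data, we characterize UGpAS by time-dependent families (Theorem 5.2).

*Relation with previous work:* Conditions (a)–(f) below come from [1] and originate in [2, Ch. 3]. Under the basic conditions, our converse yields a single $C^1$ function (Corollary 4.5); in Euclidean space this is known from [5]. Proposition 4.4 is a duality statement for smooth subsolutions in the spirit of Vinter [9], and metric methods for converse Lyapunov theorems appear in [10]. Penalizing curves that leave a sequence of compact sets has a parallel in the approximation of Sobolev functions [11]. The step that removes the regularity assumptions is the graded allowance in (2). Lusin's theorem makes it negligible along each solution, while its growth forces limits of approximate solutions to be solutions.

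*Organization:* Section II fixes the setting, and Section III defines Lyapunov families. Section IV contains the main theorem. Section V discusses its assumptions and treats arbitrary data. Two technical proofs are in the Appendix.

## II. Preliminaries

### A. Notation

Manifolds are finite-dimensional, Hausdorff, second countable, and possibly disconnected. Throughout, $\mathcal M$ is a $C^1$-manifold, $\pi:\mathrm T\mathcal M\to\mathcal M$ is the projection, and $\mathcal A\subset\mathcal M$ is nonempty and compact. The set $\mathbb N$ contains $0$, and $\operatorname{co}$ denotes the convex hull, without closure. For $K\subset \mathrm T\mathcal M$, let $K(x):=\{v:(x,v)\in K\}$.

The class $\mathcal{PD}(\mathcal A)$ consists of the nonnegative functions that vanish exactly on $\mathcal A$. We fix a continuous proper function $\omega\in\mathcal{PD}(\mathcal A)$ and a continuous norm $\|\cdot\|$ on the fibers of $\mathrm T\mathcal M$. Both exist by partitions of unity, and neither choice matters (Remark 3.4).

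As in [1], $\mathrm T_C(x)$ is the contingent cone to $C$, and $V^\circ(x,v)$ is Clarke's directional derivative of a locally Lipschitz function $V$. Both are computed in any chart. The map $V^\circ(x,\cdot)$ is convex, and it equals $\mathrm dV_x$ if $V$ is $C^1$.

We use two standard facts about nondecreasing functions on $(0,\infty)$. One that is positive and unbounded has a $\mathcal K_\infty$ minorant. One that is finite and tends to $0$ at $0$ has a $\mathcal K_\infty$ majorant.

### B. Hybrid Systems and Stability

Consider the system $\mathcal H=(C,F,D,G,\mathcal M)$ given by
$$\dot x\in F(x)\quad x\in C,\qquad\qquad x^+\in G(x)\quad x\in D,$$
where $F(x)\subset \mathrm T_x\mathcal M$. No other property of the data is assumed unless stated. Let
$$\mathcal J:=\{(x,y):x\in D,\ y\in G(x)\},\qquad X:=\overline{C\cup D\cup G(D)}.$$

All hybrid arcs $\phi$ below have a compact domain $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$, with $t_0=0$ and $t_{J+1}=T$. They are absolutely continuous on each flow interval $[t_j,t_{j+1}]$. We call $T+J$ the *length* of $\phi$.

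An arc is a *solution* if its jumps belong to $\mathcal J$ and, on each flow interval, $\phi\in C$ at all interior times and $\dot\phi\in F(\phi)$ at almost all times. This is [1, Def. 3.3], except that every one-point arc counts as a solution. The exception does not affect stability, and it makes every segment of a solution a solution.

The sets $\{\omega\le r\}$, $r>0$, are compact, form a neighborhood base of $\mathcal A$, and exhaust $\mathcal M$. Also, every solution extends to a maximal one. Hence $\mathcal A$ is UGpAS in the sense of [1] exactly when the solutions satisfy the following.

- **(U1)** The quantity $\bar\omega(r):=\sup\{\omega(\phi(T,J)):\omega(\phi(0,0))\le r\}$ is finite for each $r\geq 0$ and tends to $0$ as $r\searrow0$.
- **(U2)** For each $r,\varepsilon>0$, the arcs with $\omega(\phi(0,0))\le r$ and $\omega(\phi(T,J))\ge\varepsilon$ have bounded length.

**Example 2.1 (Turn, then descend).** Let $\mathcal M=C=\mathbb R^2$, $D=\varnothing$, and $\mathcal A=\{0\}$. Use polar coordinates $(r,\vartheta)$ with $\vartheta\in[0,2\pi)$, and let $\Sigma$ be the closed ray $\vartheta=0$. Put $s(r):=\pi$ for $r<1$ and $s(r):=\pi/2$ for $r\ge1$. On $\Sigma$, let $F(x):=-x$. Off $\Sigma$, let $F$ be given by
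$$\dot r=0,\qquad \dot\vartheta=\begin{cases}-1&\text{if }0<\vartheta<s(r),\\ +1&\text{if }s(r)\le\vartheta<2\pi.\end{cases}$$
From each point, there is a solution that turns until it meets $\Sigma$ and then moves toward the origin.

No continuous $V$ decreases strictly along the solutions off $\mathcal A$. Motion on the circle $r=1$ would give $V(1,\pi)<V(1,\pi/2)$. Motion on smaller circles would give $V(r,\pi/2)<V(r,\vartheta)$ for $r<1$ and $\pi/2<\vartheta<\pi$. Letting $r\nearrow1$ and $\vartheta\nearrow\pi$ yields a contradiction. ▲

## III. Probes and Lyapunov Families

Inequalities for $V^\circ$ cannot distinguish a set of velocities from its convex hull. We therefore fix a convex-valued version of the flow map.

**Definition 3.1 (Flow envelope).** A *flow envelope* is a map $\Phi$ with convex values $\Phi(x)\subset\mathrm T_x\mathcal M$ that is empty off $C$ and satisfies $\Phi(x)\supset F(x)\cap\mathrm T_C(x)$ on $C$. An arc $\phi$ is a *relaxed solution* if its jumps belong to $\mathcal J$, $\dot\phi\in\Phi(\phi)$ almost everywhere, and $\phi(t,j)\in C$ for all but finitely many $(t,j)$.

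The smallest envelope is $\operatorname{co}(F\cap\mathrm T_C)$. Every solution is a relaxed solution, since its velocity at an interior time of flow is tangent to $C$. If $C$ is closed and $F$ is convex-valued on $C$, then $F|_C$ is an envelope for which the two notions coincide.

**Definition 3.2 (Probe).** A *probe* $P$ consists of sets $K_k\subset\operatorname{gph}\Phi$, $k\in\mathbb N$, and $L\subset\mathcal J$ such that, for each compact $S\subset\mathcal M\setminus\mathcal A$:

- **(P1)** the sets $K_k\cap\pi^{-1}(S)$ and $L\cap(S\times S)$ are compact;
- **(P2)** the closure of $S\cap\bigcup_k\pi(K_k)$ has only finitely many points outside $C$.

Condition (P2) is automatic when $C$ is closed.

**Definition 3.3 (Lyapunov family).** Fix $\alpha_1,\alpha_2,\kappa\in\mathcal K_\infty$, $\lambda\in\mathbb R$, and lower semicontinuous $\rho_C,\rho_D:\mathcal M\to\mathbb R_{\ge0}$. A function $V$ *passes* $P$ on a set $S$ if it is locally Lipschitz near $S$ and
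$$\alpha_1(\omega(x))\le V(x)\le\alpha_2(\omega(x))\qquad\forall x\in S,\tag{1}$$
$$V^\circ(x,v)\le\lambda V(x)-\rho_C(x)+k(1+\|v\|)\qquad\forall k\in\mathbb N,\ (x,v)\in K_k\cap\pi^{-1}(S),\tag{2}$$
$$V(y)\le\kappa(V(x))-\rho_D(x)\qquad\forall (x,y)\in L\cap(S\times S).\tag{3}$$
The system has a *Lyapunov family* with these parameters if $G(\mathcal A\cap D)\subset\mathcal A$ and, for each probe $P$ and each compact $S\subset X\setminus\mathcal A$, some function passes $P$ on $S$.

The function may depend on $P$ and $S$, but the parameters may not. The definition involves no solutions. If $\rho_C$ is locally bounded and $S$ is compact, a given $V$ satisfies (2) automatically for all large $k$.

**Remark 3.4.** Two choices of $\omega$ bound each other through $\mathcal K_\infty$ functions. Two norms are comparable over a compact set. The resulting constant is absorbed by replacing $K_k$ with $\bigcup_{i<m(k+1)}K_i$ for a large integer $m$. Thus the existence of a Lyapunov family is an intrinsic property. ◆

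## IV. Hybrid Lyapunov Theorem

### A. Statement

For $r>0$, let $\mathcal S_r$ be the set of solutions with $0<\omega(\phi(0,0))\le r$.

**Theorem 4.1.** *Let $\mathcal H$ be a hybrid system on a $C^1$-manifold, $\mathcal A$ a nonempty compact set, and $\Phi$ a flow envelope.*

**1)** *The set $\mathcal A$ is UGpAS for $\mathcal H$ if $\mathcal H$ has a Lyapunov family for which one of the following holds.*

- **(a)** *$\lambda=0$, $\kappa=\mathrm{id}$, and $\rho_C,\rho_D\in\mathcal{PD}(\mathcal A)$.*
- **(b)** *$\lambda=0$, $\kappa=\mathrm{id}$, $\rho_C\in\mathcal{PD}(\mathcal A)$, and for each $r>0$ there are $\gamma\in\mathcal K_\infty$ and $N\ge0$ with $T\ge\gamma(T+J)-N$ on $\mathcal S_r$.*
- **(c)** *$\lambda=0$, $\kappa=\mathrm{id}$, $\rho_D\in\mathcal{PD}(\mathcal A)$, and for each $r>0$ there are $\gamma\in\mathcal K_\infty$ and $N\ge0$ with $J\ge\gamma(T+J)-N$ on $\mathcal S_r$.*
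- **(d)** *$\kappa(s)=e^{\lambda_d}s$ for some $\lambda_d\in\mathbb R$, and there are $c,\gamma>0$ with $\lambda T+\lambda_dJ\le c-\gamma(T+J)$ for all solutions.*
- **(e)** *$\kappa=\mathrm{id}$, $\rho_D\in\mathcal{PD}(\mathcal A)$, and for each $r>0$ there is $T_r$ with $T\le T_r$ on $\mathcal S_r$.*
- **(f)** *$\lambda=0$, $\rho_C\in\mathcal{PD}(\mathcal A)$, and for each $r>0$ there is $J_r\in\mathbb N$ with $J\le J_r$ on $\mathcal S_r$.*

**2)** *The following are equivalent.*

- **(i)** *The relaxed solutions satisfy (U1) and (U2).*
- **(ii)** *$\mathcal H$ has a Lyapunov family satisfying (a).*
- **(iii)** *$G(\mathcal A\cap D)\subset\mathcal A$, and there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and a continuous $\rho\in\mathcal{PD}(\mathcal A)$ with the following property. For each probe there is a function $V$, continuous on $\mathcal M$ and $C^1$ on $\mathcal M\setminus\mathcal A$, such that (1) holds on $\mathcal M$ and*
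$$\mathrm dV_x(v)\le-\rho(x)+k(1+\|v\|)\qquad\forall k\in\mathbb N,\ (x,v)\in K_k,\ x\notin\mathcal A,$$
$$V(y)\le V(x)-\rho(x)\qquad\forall(x,y)\in L.$$

**3)** *If $C$ is closed, $F$ is convex-valued on $C$, and $\Phi=F|_C$, then (ii) and (iii) are each necessary and sufficient for $\mathcal A$ to be UGpAS for $\mathcal H$.*

**Remark 4.2.** Item 1 contains [1, Thm. 5.15]. That theorem assumes one proper, locally Lipschitz $V\geq 0$, positive definite on $X$ with respect to $\mathcal A$. It requires (2) without the last term for all $x\in C$ and $v\in F(x)\cap\mathrm T_C(x)$, (3) on all of $\mathcal J$, and one of (a)–(f).

Such a $V$ satisfies (1) on $X$ for suitable $\alpha_1,\alpha_2$, and its jump inequality forces $G(\mathcal A\cap D)\subset\mathcal A$. By convexity of $V^\circ(x,\cdot)$, it passes every probe for the smallest envelope. It is therefore a Lyapunov family with one member. ◆

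### B. Sufficiency

The next lemma shows that the allowance in (2) has no effect along solutions.

**Lemma 4.3.** *Suppose that $\mathcal H$ has a Lyapunov family. Let $\phi$ be a relaxed solution of positive length that avoids $\mathcal A$, and put $x_j:=\phi(t_j,j)$ and $y_j:=\phi(t_{j+1},j)$. Then there are numbers*
$$a_j\in[\alpha_1(\omega(x_j)),\alpha_2(\omega(x_j))],\qquad b_j\in[\alpha_1(\omega(y_j)),\alpha_2(\omega(y_j))]$$
*such that*
$$b_j\le e^{\lambda(t_{j+1}-t_j)}a_j\quad(j\le J),\qquad a_{j+1}\le\kappa(b_j)-\rho_D(y_j)\quad(j<J).\tag{4}$$
*If $\lambda=0$, they also satisfy $b_j\le a_j-\int_{t_j}^{t_{j+1}}\rho_C(\phi(t,j))\,dt$.*

*Proof.* Fix $\varepsilon>0$. The map $(\phi,\dot\phi)$ is measurable, and $\|\dot\phi\|$ is integrable. By Lusin's theorem, there are compact sets $E_k\subset\operatorname{dom}\phi$ on which $(\phi,\dot\phi)$ is defined, is continuous, and takes values in $\operatorname{gph}\Phi$, and for which
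$$\int_{\operatorname{dom}\phi\setminus E_k}(1+\|\dot\phi\|)\,dt\le2^{-k-1}\varepsilon .$$
Let $K_k$ be the image of $E_k$ under $(\phi,\dot\phi)$, and let $L$ be the finite set of jumps of $\phi$. The set $S:=\operatorname{rge}\phi$ is a compact subset of $X\setminus\mathcal A$ with finitely many points outside $C$. Hence these sets form a probe. Let $V$ pass it on $S$.

Almost every $(t,j)$ lies in some $E_k$. The least such index $k(t,j)$ is at most the number of sets $E_k$ that miss $(t,j)$. So the function $p:=k(t,j)(1+\|\dot\phi\|)$ has integral at most $\varepsilon$.

On each flow interval, $V\circ\phi$ is absolutely continuous, and almost everywhere
$$\tfrac{d}{dt}V(\phi)\le V^\circ(\phi,\dot\phi)\le\lambda V(\phi)-\rho_C(\phi)+p .$$
By integration and (3), the numbers $V(x_j)$ and $V(y_j)$ satisfy the asserted inequalities up to an error of at most $\varepsilon e^{|\lambda|T}$. By (1), they lie in the stated compact intervals. Let $\varepsilon\to0$ along a sequence for which these finitely many numbers converge. ∎

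*Proof of Theorem 4.1, item 1, and of (ii)⇒(i).* In case (a), "solution" may be read as "relaxed solution" throughout this proof. One-point arcs need no argument.

*Step 1: Solutions that avoid $\mathcal A$ satisfy (U1).* For such a solution in $\mathcal S_r$, (4) gives $a_j,b_j\le\mu_r(a_0)$ for all $j$, where $\mu_r\in\mathcal K_\infty$ is

- the identity in cases (a)–(c);
- $s\mapsto e^cs$ in case (d);
- $s\mapsto e^{|\lambda|T_r}s$ in case (e);
- the $J_r$-fold iterate of $\max\{\kappa,\mathrm{id}\}$ in case (f).

Hence $\alpha_1(\omega(\phi(T,J)))\le\mu_r(\alpha_2(\omega(\phi(0,0))))$. This gives finiteness of $\bar\omega(r)$ for these solutions, and the choice $r=1$ gives the limit at $0$.

*Step 2: All solutions satisfy (U1).* It suffices to show that a solution ending off $\mathcal A$ avoids $\mathcal A$. Otherwise, it has a last hybrid time in $\mathcal A$. No jump follows that time, because $G(\mathcal A\cap D)\subset\mathcal A$. So the solution leaves $\mathcal A$ by flowing. Its later tails avoid $\mathcal A$, start arbitrarily near $\mathcal A$, and share an endpoint off $\mathcal A$. This contradicts Step 1.

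*Step 3: (U2) holds.* Let $\omega(\phi(0,0))\le r$ and $\omega(\phi(T,J))\ge\varepsilon$. Choose $\delta>0$ with $\bar\omega(\delta)<\varepsilon$. Applying (U1) to the segments of $\phi$ shows that its range lies in the compact set $\{\delta\le\omega\le\bar\omega(r)\}$. On that set, those of $\rho_C,\rho_D$ that are assumed positive definite have a lower bound $m>0$. Put $B:=\mu_r(\alpha_2(r))$. Lemma 4.3 gives the following.

- In case (a), $m(T+J)\le B$.
- In cases (b) and (c), $mT\le B$ and $mJ\le B$, respectively. So $\gamma(T+J)\le N+B/m$.
- In case (d), $\alpha_1(\varepsilon)\le e^{c-\gamma(T+J)}\alpha_2(r)$.
- In case (e), $e^{-|\lambda|t_j}a_j$ drops by at least $me^{-|\lambda|T_r}$ when $j$ increases by one. So $J\le Be^{|\lambda|T_r}/m$, while $T\le T_r$.
- In case (f), each flow interval has length at most $B/m$. So $T\le(J_r+1)B/m$, while $J\le J_r$.

In every case, $T+J$ is bounded in terms of $r$ and $\varepsilon$. ∎

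### C. Necessity

The converse rests on the following result, proved in Appendix A. The union of the sets $K_k$ need not be closed or bounded.

**Proposition 4.4.** *Let $\mathcal N$ be a $C^1$-manifold with a continuous norm on its tangent spaces. Let $S\subset\mathcal N$, $K_k\subset\pi^{-1}(S)$ for $k\in\mathbb N$, and $L\subset S\times S$ be compact. Let $\underline u,\overline u:S\to\mathbb R$ be continuous. Call an arc $\psi$ in $S$ admissible if its jumps belong to $L$ and $\dot\psi\in\operatorname{co}\bigcup_kK_k(\psi)$ almost everywhere. Suppose that every admissible arc, including every one-point arc in $S$, satisfies*
$$\underline u(\psi(T,J))+3(T+J)\le\overline u(\psi(0,0)).\tag{5}$$
*Then, for each $\theta>0$, there is a $C^1$ function $U:\mathcal N\to\mathbb R$ such that*

- *$\underline u-1\le U\le\overline u+2$ on $S$;*
- *$\mathrm dU_x(v)\le-1+\theta k(1+\|v\|)$ for all $k\in\mathbb N$ and $(x,v)\in K_k$;*
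- *$U(y)\le U(x)-1$ for all $(x,y)\in L$.*

*Proof of Theorem 4.1, items 2 and 3.* The implication (iii)⇒(ii) is immediate, and (ii)⇒(i) was proved above. Item 3 follows from item 2, since solutions and relaxed solutions then coincide. It remains to prove (i)⇒(iii).

Assume (i). Then $\bar\omega(0)=0$, so $G(\mathcal A\cap D)\subset\mathcal A$. By Lemma B.1, there are $\beta_1\le\beta_2$ in $\mathcal K_\infty$ such that every relaxed solution satisfies
$$e^{3(T+J)}\beta_1(\omega(\phi(T,J)))\le\beta_2(\omega(\phi(0,0))).\tag{6}$$
Put $\underline\beta:=\beta_1/e$ and $\overline\beta:=e^2\beta_2$. Fix a probe.

*Step 1: Compact sets.* Let $S\subset\mathcal M\setminus\mathcal A$ be compact, and restrict the probe to $S$. We claim that every admissible arc is a relaxed solution.

Its velocity lies in $\Phi$ almost everywhere, by convexity. Consider one of its nondegenerate flow pieces. This piece lies in $S\cap\bigcup_k\pi(K_k)$ at almost all times, and therefore in the closure of that set at all times. Let $Z$ be the finite set of points of this closure outside $C$. The times spent in $Z$ form a closed set of measure zero.

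If this set of times were infinite, it would have arbitrarily short complementary intervals with both endpoints in the set. By uniform continuity and finiteness of $Z$, the piece would take the same value at both ends of one such interval. Repeating this loop would give arbitrarily long relaxed solutions in $S$, contrary to (6). The claim follows.

Thus (5) holds with $\underline u:=\log\beta_1(\omega)$ and $\overline u:=\log\beta_2(\omega)$. Given $\eta>0$, apply Proposition 4.4 with $\theta:=\eta/\max_S\overline\beta(\omega)$. The $C^1$ function $V_S:=e^U$ then satisfies
$$\underline\beta(\omega)\le V_S\le\overline\beta(\omega),\qquad \mathrm dV_S(v)\le-V_S+\eta k(1+\|v\|),\qquad V_S(y)\le V_S(x)/e\tag{7}$$
on $S$, on $K_k\cap\pi^{-1}(S)$, and on $L\cap(S\times S)$, respectively.

*Step 2: A global function.* The choices in this paragraph and the next do not depend on the probe. For $i\in\mathbb Z$, put
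$$p_i:=\underline\beta(2^i),\quad q_i:=\overline\beta(2^{i+1}),\quad r_i:=\overline\beta^{-1}(p_i/2),\quad R_i:=\underline\beta^{-1}(2q_i).$$
Then $r_i<2^i$ and $R_i>2^{i+1}$. Both sequences increase with $i$, tend to $0$ as $i\to-\infty$, and tend to $\infty$ as $i\to\infty$. Choose a nondecreasing $C^1$ function $\sigma_i:\mathbb R\to[0,2^i]$ that vanishes exactly on $(-\infty,p_i/2]$, is convex on $(-\infty,q_i]$, and equals $2^i$ on $[2q_i,\infty)$.

Applying (6) to single jumps, choose $r_i'\in(0,r_i)$ and $R_i'>R_i$ such that, for $(x,y)\in\mathcal J$,
$$\omega(x)<r_i'\ \Rightarrow\ \omega(y)\le r_i,\qquad\qquad\omega(y)>R_i'\ \Rightarrow\ \omega(x)\ge R_i.\tag{8}$$
Let $S_i:=\{r_i'\le\omega\le R_i'\}$, and choose $\eta_i>0$ with $\eta_i\max\sigma_i'\le2^{-|i|}/3$.

Let $V_i$ satisfy (7) for $S_i$ and $\eta_i$; no function is needed if $S_i$ is empty. Define
$$W_i:=\begin{cases}0&\text{where }\omega<r_i',\\ \sigma_i(V_i)&\text{on }S_i,\\ 2^i&\text{where }\omega>R_i',\end{cases}\qquad\qquad V:=\sum_{i\in\mathbb Z}W_i .$$
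By (7), $W_i=0$ where $\omega\le r_i$, and $W_i=2^i$ where $\omega\ge R_i$. Hence $W_i$ is $C^1$, and
$$\sum_{i:\,R_i\le\omega(x)}2^i\ \le\ V(x)\ \le\sum_{i:\,r_i<\omega(x)}2^i .$$
These bounds give (1) with $\alpha_1,\alpha_2$ independent of the probe. They also give continuity of $V$ at $\mathcal A$. Near a point off $\mathcal A$, all but finitely many $W_i$ are constant, so $V$ is $C^1$ on $\mathcal M\setminus\mathcal A$.

*Step 3: Decrease.* Let $x\notin\mathcal A$, and let $n\in\mathbb Z$ satisfy $2^n\le\omega(x)<2^{n+1}$. Then $x\in S_n$ and $p_n\le V_n(x)\le q_n$. Convexity and $\sigma_n(0)=0$ give $s\sigma_n'(s)\ge\sigma_n(s)$ and $\sigma_n(s/e)\le\sigma_n(s)/e$ for $s\in[0,q_n]$.

Let $(x,v)\in K_k$. By (7), each $\mathrm dW_i(v)$ is at most $2^{-|i|}k(1+\|v\|)/3$. For $i=n$, this bound improves by $\sigma_n'(V_n(x))V_n(x)\ge\sigma_n(p_n)$. Summing over $i$,
$$\mathrm dV_x(v)\le-\sigma_n(p_n)+k(1+\|v\|).$$

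Let $(x,y)\in L$. Then $W_i(y)\le W_i(x)$ for every $i$. This follows from (7) if $x,y\in S_i$. In all other cases, the definition of $W_i$ and (8) give $W_i(y)=0$ or $W_i(x)=2^i$.

For $i=n$, (8) excludes $\omega(y)>R_n'$. So either $W_n(y)=0$, or $y\in S_n$ and $W_n(y)\le\sigma_n(V_n(x)/e)\le W_n(x)/e$. Therefore
$$V(y)\le V(x)-\sigma_n(p_n)/2 .$$

Choose a continuous $\rho\in\mathcal{PD}(\mathcal A)$ with $\rho\le\sigma_n(p_n)/2$ on $\{2^n\le\omega<2^{n+1}\}$ for each $n$. This choice does not depend on the probe. Jumps from $\mathcal A$ stay in $\mathcal A$, where $V$ and $\rho$ vanish. Hence (iii) holds. ∎

For regular data, one probe contains the whole system, and the family reduces to one function.

**Corollary 4.5.** *Suppose that $\mathcal H$ satisfies the geometric hybrid basic conditions [1, Def. 3.4]. Then $\mathcal A$ is UGpAS if and only if condition (a) of [1, Thm. 5.15] holds with a proper $C^1$ function.*

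*Proof.* Sufficiency is Remark 4.2. For necessity, the basic conditions imply that $C$ and $\mathcal J$ are closed, $F$ is convex-valued on $C$, and $\operatorname{gph}F|_C$ is compact over compact sets. So $K_k:=\operatorname{gph}F|_C$ and $L:=\mathcal J$ form a probe. Take $V$ from (iii), and use its flow inequality with $k=0$.

We flatten $V$ at $\mathcal A$ as in [12]. Choose $\zeta\in\mathcal K_\infty$ of class $C^1$, with $\zeta'>0$ on $(0,\infty)$, such that $\zeta'(V(x))\|\mathrm dV_x\|\le V(x)$ whenever $0<V(x)\le1$. This is possible because the sets $\{s\le V\le1\}$, $s>0$, are compact and miss $\mathcal A$. The differential of $\zeta\circ V$ tends to zero at $\mathcal A$. By the mean value theorem, $\zeta\circ V$ is $C^1$ with zero differential on $\mathcal A$.

This function decreases by at least $\zeta'(V)\rho$ per unit time of flow, and by at least $\zeta(V)-\zeta(\max\{V-\rho,0\})$ at jumps. Both rates are continuous and belong to $\mathcal{PD}(\mathcal A)$. ∎

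**Example 4.6 (Turn, then descend, revisited).** No condition of [1, Thm. 5.15] applies to Example 2.1. Arbitrarily long solutions without jumps start from each point. This excludes (c) and (e), and it forces $\lambda<0$ in (d). Every remaining case would give a continuous function that decreases strictly along solutions off $\mathcal A$.

We now construct a Lyapunov family, with $\omega=r$ and $\Phi=F$. Fix a probe, a compact $S\subset\mathbb R^2\setminus\{0\}$, and an integer $m\ge2e^{8\pi}\max_Sr$. The set $K:=\bigcup_{k\le m}K_k\cap\pi^{-1}(S)$ is compact. On it, the angular velocity $\dot\vartheta$ is continuous with values in $\{-1,0,1\}$. So the base points with $\dot\vartheta=1$ and with $\dot\vartheta=-1$ form disjoint compact subsets of $\mathbb R^2\setminus\Sigma$.

Choose a smooth $\chi:\mathbb R^2\to[-1,1]$, compactly supported in $\mathbb R^2\setminus\Sigma$, with $\chi\dot\vartheta=-1$ on these two sets. Let $\bar\chi(r):=\int_0^{2\pi}\chi(r,\vartheta)\,d\vartheta$. Let $\nu_1,\nu_2\ge0$ be smooth, with unit integral and supports in $(0,\pi/2)$ and $(\pi,2\pi)$, respectively. Define
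$$h(r,\vartheta):=\int_0^\vartheta\big[\chi(r,\tau)+2\pi\nu_1(\tau)-(2\pi+\bar\chi(r))\nu_2(\tau)\big]d\tau,\qquad V:=re^{h}.$$
The function $h$ vanishes near $\Sigma\setminus\{0\}$, and $|h|\le8\pi$. Hence $V$ is smooth off the origin, and $e^{-8\pi}r\le V\le e^{8\pi}r$.

On $\Sigma\setminus\{0\}$, we have $\mathrm dV(F)=-V$. Off $\Sigma$, we have $\mathrm dV(F)\le V\chi\dot\vartheta$, because $\dot\vartheta=-1$ on the support of $\nu_1$ and $\dot\vartheta=1$ on that of $\nu_2$. Thus $\mathrm dV(F)\le-V$ on $K$, and $\mathrm dV(F)\le V\le-V+m$ on all of $S$.

So $V$ passes the probe on $S$ with $\lambda=0$, $\kappa=\mathrm{id}$, and $\rho_C=\rho_D=e^{-8\pi}r$. By Theorem 4.1, the origin is UGpAS. ▲

## V. Arbitrary Data

The following examples show that the assumptions in item 3, and the use of a sequence of sets in a probe, are needed. In each, $\mathcal A=\{0\}$ and $D=\varnothing$.

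**Example 5.1.** *Convexity.* Let $\mathcal M=C=\mathbb R$, $F(x)=\{-x\}$ for $x\ne1$, and $F(1)=\{-1,1\}$. A solution has zero derivative at almost every time spent at $1$, so those times form a null set. It therefore solves $\dot x=-x$, and $\mathcal A$ is UGpAS. However, every envelope has $0\in\Phi(1)$, so (i) and (ii) fail.

*Closedness.* Let $C\subset\mathbb R^2$ be the unit circle with one point removed, and let $\dot\vartheta=1$. Solutions have length at most $2\pi$, so $\mathcal A$ is UGpAS. Relaxed solutions circle indefinitely, so (ii) fails.

*Grading.* Let $C\subset\mathbb R^2$ be the unit circle, with $\dot\vartheta=1$ except at one angle $\vartheta_0$, where $\dot\vartheta=-1$. Solutions circle indefinitely, so $\mathcal A$ is not UGpAS. Now let $K\subset\operatorname{gph}F|_C$ be compact. Its part with $\dot\vartheta=1$ misses an arc around $\vartheta_0$. Take a smooth $\nu\ge0$ supported in that arc, with unit integral and $\nu(\vartheta_0)\ge1$. Put $h(\vartheta):=\int_0^\vartheta(2\pi\nu-1)$. Then $V=e^h$ satisfies $e^{-2\pi}\le V\le e^{2\pi}$ and $\mathrm dV(v)\le-V$ on $K$. Thus testing one compact set at a time is not sufficient, even with common bounds. ▲

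The first two obstructions disappear when probes carry time stamps. Let $\mathcal N:=\mathbb R\times\mathbb N\times\mathcal M$, a disconnected $C^1$-manifold. A *timed probe* consists of the following:

- a compact hybrid time domain $E=\bigcup_jI_j\times\{j\}$;
- a compact $S\subset E\times(\mathcal M\setminus\mathcal A)$ such that $x\in C$ whenever $(t,j,x)\in S$ and $t\in\operatorname{int}I_j$;
- compact sets $S_k\subset S$, and a map $f$ on $\bigcup_kS_k$ with $f(t,j,x)\in F(x)$ that is continuous on each $S_k$;
- a finite set $L\subset S\times S$ of pairs $((t,j,x),(t,j+1,y))$ with $(x,y)\in\mathcal J$.

**Theorem 5.2.** *Let the data of $\mathcal H$ be arbitrary. The compact set $\mathcal A$ is UGpAS if and only if $G(\mathcal A\cap D)\subset\mathcal A$ and there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that each timed probe admits a $C^1$ function $V:\mathcal N\to\mathbb R$ with*

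- *$\alpha_1(\omega(x))\le V(t,j,x)\le\alpha_2(\omega(x))$ on $S$;*
- *$\partial_tV+\mathrm d_xV(f)\le-V+k(1+\|f\|)$ on $S_k$, for each $k\in\mathbb N$;*
- *$V(z')\le V(z)/e$ for all $(z,z')\in L$.*

*Proof.* For sufficiency, let $\phi$ be a solution that avoids $\mathcal A$. Choose sets $E_k$ as in Lemma 4.3, now with $\dot\phi\in F(\phi)$ on each of them. Take $E:=\operatorname{dom}\phi$, $S:=\operatorname{gph}\phi$, $S_k:=\operatorname{gph}\phi|_{E_k}$, and $f:=\dot\phi$, and let $L$ record the jumps. Integrating as in that lemma and letting $\varepsilon\to0$ gives
$$\alpha_1(\omega(\phi(T,J)))\le e^{-(T+J)}\alpha_2(\omega(\phi(0,0))).$$
Step 2 of the proof of item 1 shows that every solution ending off $\mathcal A$ avoids $\mathcal A$. So (U1) and (U2) hold.

For necessity, (U1) gives $G(\mathcal A\cap D)\subset\mathcal A$, and Lemma B.1 gives (6) for solutions. Equip $\mathcal N$ with the norm $|\tau|+\|v\|$ on tangent vectors $(\tau,v)$. Given a timed probe, let
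$$K_k:=\{(z,(1,f(z))):z\in S_k\}.$$
These sets are compact, and their union has at most one vector over each point. Along the flows of an admissible arc, the time stamp therefore grows at unit rate. At interior times of flow it lies in $\operatorname{int}I_j$, so the $\mathcal M$-component lies in $C$.

That component is thus a solution to $\mathcal H$ of the same length. Hence (5) holds with $\underline u:=\log\beta_1(\omega)$ and $\overline u:=\log\beta_2(\omega)$. Apply Proposition 4.4 with $\theta:=1/(2\max_S e^2\beta_2(\omega))$. Then $V:=e^U$ has the required properties, with $\alpha_1:=\beta_1/e$ and $\alpha_2:=e^2\beta_2$. ∎

## VI. Conclusion

Lyapunov families extend all six conditions of [1, Thm. 5.15]. They characterize UGpAS of compact sets when the flow set is closed and the flow map is convex-valued, and their time-dependent version does so for arbitrary data. The converse relies on compactness and gives no bound on the gradients of the members of a family. Effective bounds for piecewise smooth data, and a version for noncompact attractors, are not addressed here.

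## Appendix A. Proof of Proposition 4.4

By Whitney's theorem, $\mathcal N$ is $C^1$-diffeomorphic to an embedded submanifold of some $\mathbb R^d$ [13, Ch. 2]. For arcs in $S$, absolute continuity in $\mathcal N$ and in $\mathbb R^d$ agree. Over $S$, the given norm and the Euclidean norm are comparable. After decreasing $\theta$, we may therefore assume that $\mathcal N=\mathbb R^d$ with the Euclidean norm.

Let $B$ be a closed ball whose interior contains all points within distance $1$ of $S$. One-point arcs give $\underline u\le\overline u$ on $S$. Extend both functions continuously to $B$, preserving this inequality.

For $n\ge1$, let $g_n(x,v)$ be the least $k<n$ such that $(y,v)\in K_k$ for some $y$ with $|y-x|\le1/n$. If there is no such $k$, put $g_n(x,v):=n$. The function $g_n$ is Borel.

**Lemma A.1.** *Let $\gamma_n:[0,\tau_n]\to B$ be absolutely continuous, for $n$ in an infinite set. Suppose that $\tau_n\to\tau<\infty$ and*
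$$\int_0^{\tau_n} g_n(\gamma_n,\dot\gamma_n)(1+|\dot\gamma_n|)\,dt\le c$$
*for a constant $c$. Then there is an absolutely continuous $\gamma:[0,\tau]\to B$ with $\dot\gamma\in\operatorname{co}\bigcup_kK_k(\gamma)$ almost everywhere such that, along a subsequence, $\gamma_n(0)\to\gamma(0)$ and $\gamma_n(\tau_n)\to\gamma(\tau)$.*

*Proof.* Extend each $\gamma_n$ by its final value to a common compact interval. Let $\chi_{k,n}$ be the indicator of $\{t<\tau_n:g_n(\gamma_n,\dot\gamma_n)=k\}$, and put $z_{k,n}:=(\chi_{k,n},\chi_{k,n}\dot\gamma_n)$. For fixed $k$ and $n>k$, these functions are uniformly bounded, because $K_k$ is compact. Pass to a diagonal subsequence along which $\gamma_n(0)$ converges to some $x_0$ and each $z_{k,n}$ converges weakly in $L^2$ to some $(\chi_k,w_k)$.

For each $m\ge1$, the integral bound and weak lower semicontinuity give
$$\sum_{k>m}\int\chi_{k,n}(1+|\dot\gamma_n|)\,dt\le\frac cm,\qquad\sum_{k>m}\int(\chi_k+|w_k|)\,dt\le\frac cm .$$
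Consequently, $\sum_k\chi_k$ is the indicator of $[0,\tau]$ almost everywhere. The series $w:=\sum_kw_k$ converges absolutely almost everywhere and in $L^1$. Moreover, $\gamma_n$ converges pointwise to $\gamma(t):=x_0+\int_0^tw$. Since $w=0$ after $\tau$, the endpoints converge as claimed.

Define $Q_k(x):=\operatorname{co}\big(\{0\}\cup(\{1\}\times K_k(x))\big)\subset\mathbb R^{1+d}$. This map has nonempty compact convex values, and it is upper semicontinuous because $K_k$ is compact. For $n>k$ and almost every $t$, we have $z_{k,n}(t)\in Q_k(y)$ for some $y$ within $1/n$ of $\gamma_n(t)$. Hence the distance from $z_{k,n}(t)$ to $Q_k(\gamma(t))$ tends to zero. By Mazur's lemma, convex combinations of tails of $(z_{k,n})_n$ converge almost everywhere to $(\chi_k,w_k)$. Therefore $(\chi_k(t),w_k(t))\in Q_k(\gamma(t))$ almost everywhere.

Thus, at almost every $t\in[0,\tau]$,
$$w(t)=\sum_{k:\,\chi_k(t)>0}\chi_k(t)v_k,\qquad v_k\in\operatorname{co}K_k(\gamma(t)),$$
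with weights summing to one. We claim that $w(t)$ lies in the convex hull of these $v_k$. Convex sets in $\mathbb R^d$ with disjoint relative interiors can be separated properly [14, Thm. 11.3]. If the claim failed, there would therefore be $\xi$ with $\xi\cdot v_k\le\xi\cdot w(t)$ for all these $k$, and with strict inequality for at least one. Averaging with the weights $\chi_k(t)$ gives a contradiction. ∎

*Proof of Proposition 4.4.* A *trial arc* is an arc in $B$ whose jumps belong to $L$; its flows are unrestricted. Its cost is
$$c_n(\psi):=\theta\int g_n(\psi,\dot\psi)(1+|\dot\psi|)\,dt ,$$
where the integral is taken over all flow intervals.

*Step 1: Bounded length.* We show that, for each $H>0$ and all large $n$, every trial arc of length at most $H$ satisfies
$$\underline u(\psi(T,J))+3(T+J)-c_n(\psi)\le\overline u(\psi(0,0))+1.\tag{9}$$
Otherwise, there are violating arcs $\psi_n$ for infinitely many $n$. Their costs $c_n(\psi_n)$ are bounded, since $\underline u$ and $\overline u$ are bounded. Pass to a subsequence along which $J$ is constant and the times $t_1,\dots,t_{J+1}$ converge. Apply Lemma A.1 to each of the $J+1$ flow pieces. Since $L$ is closed, the limit pieces form an arc $\psi$ with jumps in $L$.

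A nondegenerate piece of $\psi$ lies in $S$ at almost all times, and hence at all times. A degenerate piece is an end of a jump, unless $\psi$ is a one-point arc. So $\psi$ is admissible or is a one-point arc in $B$. In both cases it satisfies (5). On the other hand, $c_n\ge0$, so the limit of the violated inequalities is
$$\underline u(\psi(T,J))+3(T+J)\ge\overline u(\psi(0,0))+1 .$$
This is a contradiction.

*Step 2: Arbitrary length.* Put $\Delta:=\max_B\overline u-\min_B\underline u$ and $H:=3(\Delta+1)$. Fix $n$ such that $\theta n\ge2$ and (9) holds for lengths up to $H+1$. We claim that every trial arc satisfies
$$\Pi(\psi):=\underline u(\psi(T,J))+2(T+J)-c_n(\psi)\le\overline u(\psi(0,0))+1.\tag{10}$$
For lengths up to $H+1$, this follows from (9).

A longer arc can be cut into one or more pieces with lengths in $[H,H+1]$ and a remainder of length less than $H$. By (9), a piece of length $\ell$ and cost $c$ has $3\ell-c\le\Delta+1$. Hence $2\ell-c\le-2(\Delta+1)$ for each full piece, and $2\ell-c\le\Delta+1$ for the remainder. Summing gives $2(T+J)-c_n(\psi)\le-(\Delta+1)$. Since $\underline u(\psi(T,J))-\overline u(\psi(0,0))\le\Delta$, (10) follows.

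*Step 3: A Lipschitz function.* For $x\in B$, let $W(x)$ be the supremum of $\Pi$ over trial arcs starting at $x$. One-point arcs and (10) give $\underline u\le W\le\overline u+1$. We obtain three more properties by placing a piece in front of a trial arc.

First, the straight segment from $x'$ to $x$, traversed in time $\tau$, costs at most $\theta n(\tau+|x-x'|)$. Letting $\tau\searrow0$ shows that $W$ is Lipschitz with constant $\theta n$.

Second, a jump $(x,y)\in L$ gives $W(y)\le W(x)-2$.

Third, let $(y,v)\in K_k$ and $|x-y|<1/n$. If $k<n$, the segment $t\mapsto x+tv$ gives, for small $t>0$,
$$W(x+tv)-W(x)\le t\big(-2+\theta k(1+|v|)\big).$$
Hence, if $W$ is differentiable at $x$,
$$\nabla W(x)\cdot v\le-2+\theta k(1+|v|).\tag{11}$$
If $k\ge n$, then (11) also holds, because $|\nabla W|\le\theta n\le\theta k$ and $\theta k\ge2$.

*Step 4: Smoothing.* Convolve $W$ with a smooth probability density supported in a ball about the origin of radius less than $\min\{1/n,1/(2\theta n)\}$. This defines a smooth function $U$ near $S$, which we extend to $\mathbb R^d$ by a cutoff. On $S$, we have $|U-W|\le1/2$. This gives the bounds on $U$ and the jump inequality. For $(y,v)\in K_k$, the gradient $\nabla U(y)$ is an average of $\nabla W(x)$ over points with $|x-y|<1/n$. So (11) gives the flow inequality. ∎

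## Appendix B. An Exponential Estimate

The following is a form of Sontag's lemma on $\mathcal{KL}$ functions [15]. We include a proof because the arcs need not come from regular data.

**Lemma B.1.** *If a set of arcs satisfies (U1) and (U2), then there are $\beta_1\le\beta_2$ in $\mathcal K_\infty$ such that all of them satisfy (6).*

*Proof.* For $s\in(0,1]$, let $\tau(s)$ be the supremum of the lengths of the arcs that start in $\{\omega\le1/s\}$ and end in $\{\omega\ge s\}$. Put $\tau(s):=0$ if there are none. This function is nonincreasing, and it is finite by (U2). Choose $\beta_1\in\mathcal K_\infty$ with $\beta_1(s)\le se^{-3\tau(s)}$ on $(0,1]$.

Consider an arc with $r:=\omega(\phi(0,0))$ and $s:=\omega(\phi(T,J))>0$, and put $s_r:=1/\max\{1,r\}$. If $s\le s_r$, then $T+J\le\tau(s)$, so the left side of (6) is at most $s\le\bar\omega(r)$. If $s>s_r$, then $T+J\le\tau(s_r)$, so the left side is at most $e^{3\tau(s_r)}\beta_1(\bar\omega(r))$.

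The sum of these two bounds is finite and nondecreasing in $r$, and it tends to $0$ as $r\searrow0$ by (U1). Let $\beta_2\in\mathcal K_\infty$ dominate both this sum and $\beta_1$. ∎
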